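# The gradient complexity of incomplete Hessian methods for an arbitrary sparse pattern

Claude

*Autonomous unpublished manuscript*

**Abstract** An incomplete Hessian method uses gradients together with the Hessian entries in a prescribed pattern. This paper determines, up to a polylogarithmic factor, how much any fixed pattern can help a deterministic method in the worst case over convex quadratics. Let $k$ be the degeneracy of the graph of omitted entries. In dimension $n$, for a condition number $\kappa$ above an absolute constant and a relative accuracy $\varepsilon\le 1/9$, the optimal number of gradient evaluations lies between $c\min\{k/\ln^5n,\ \sqrt\kappa\ln(1/\varepsilon)\}-2$ and $\min\{k+1,\ \lceil\frac14\sqrt\kappa\ln(4/\varepsilon)\rceil\}$. The upper bound comes from either recovering all omitted entries or ignoring the pattern and running conjugate gradients. Thus no intermediate strategy is substantially better. For patterns containing the diagonal, the lower bound holds even when the incomplete Hessian is positive definite and well conditioned. It also extends to parallel gradient evaluations.

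**Keywords** Incomplete Hessian matrix · Sparse pattern · Oracle complexity · Conjugate gradient method · Graph degeneracy

## 1 Introduction

Consider the minimization of a smooth function $f$ on $R^n$ whose Hessian $H(x)$ is too large to be evaluated in full. The incomplete Hessian Newton method (IHN) of Xie and Ni [19] selects a sparse pattern $P$, evaluates the entries of $H(x)$ in $P$, and sets the others to zero. The resulting matrix $M(x)$ replaces $H(x)$ in the Newton equation. They proved linear convergence when $M(x)$ is suitably chosen, and reported good results on a chemical database problem.

Their analysis leaves open what a given pattern is worth. Using $M$ in the Newton equation is only one possibility. One could also precondition with it, or complete it gradually from gradient differences. We ask how many gradient evaluations the best method needs when the entries in $P$ are free. The basic case is

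$$f(x)=\tfrac12x^THx-b^Tx,\qquad I\preceq H\preceq\kappa I. \tag{1}$$

Two strategies are always available. The conjugate gradient method (CG) ignores $M$ and needs $O(\sqrt\kappa\ln(1/\varepsilon))$ gradients [12]. Alternatively, the omitted entries can be recovered by substitution, in the manner of Powell and Toint [13]. This takes $k+1$ gradients, where $k$ is the degeneracy of the graph of omitted entries. Musco and Ramesh [8] recently showed that degeneracy governs, up to logarithms, the cost of *learning* a matrix with a given sparsity pattern. Minimizing (1) is an easier task than learning $H$, so their lower bound does not apply to it.

In this paper we prove that, for every pattern and every $\kappa$ above an absolute constant, the better of these two strategies is nearly optimal among deterministic methods. During its first $ck/\ln^5n$ evaluations, no such method improves the worst-case exponent of CG by more than an absolute constant factor. After $k+1$ evaluations, the problem can be solved exactly.

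For the empty pattern, the optimality of CG is classical [3, 9, 10]. Extensions to randomized methods are given in [2, 5, 15, 16]. These proofs hide the difficult directions by a rotation, or use a rotationally invariant random matrix. Prescribed entries destroy this freedom. One can still work inside a principal submatrix that is entirely omitted, but the resulting bound is limited by the largest clique of omitted entries. That clique has size $O(\ln n)$ for a random pattern of fixed density, and it can have size two when $k$ is of order $n$.

Our hard function imitates the classical tridiagonal example [10, 11], and is built against the method one link at a time. Three devices make this possible on an arbitrary graph.

1. A fixed part of the Hessian ties small groups of variables together, so that the omitted entries act as an expander.
2. Each link is written on the omitted entries with random signs, and is then projected so that it preserves all earlier answers. A reweighting theorem of Cohen et al. [4] keeps this correction small.
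3. The remaining errors are of small constant size, which can be far larger than $1/\kappa$. A feedback rule for the strength of each link keeps them from accumulating.

The model and the main theorem are stated in Sect. 2. The hard function is constructed in Sect. 3 and analyzed in Sect. 4. Section 5 applies the theorem to the selection of patterns.

## 2 The incomplete Hessian model

A pattern $P$ is a symmetric set of index pairs. The incomplete Hessian $M$ agrees with $H$ on $P$ and is zero elsewhere. We write $\|\cdot\|$ for the 2-norm, $f^*$ for the minimum of $f$, and assume $n\ge2$.

**Definition 1** The *omitted graph* $G_P$ has vertices $1,\dots,n$ and an edge $\{i,j\}$ whenever $i\ne j$ and $(i,j)\notin P$. Its *degeneracy* $k$ is the largest minimum degree of any of its subgraphs.

**Definition 2** A *$(P,s,T)$-method* is a deterministic procedure that is given $b$ and $M$ and performs $T$ rounds. In each round it chooses at most $s$ points and then receives $f$ and $\nabla f$ at them. Finally it outputs a point $\hat x$. Its computations are unrestricted. We denote by $T(P,s,\kappa,\varepsilon)$ the least $T$ for which some such method guarantees

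$$f(\hat x)-f^*\le\varepsilon\,(f(0)-f^*)$$

for every function (1).

With $s=1$, this model counts the evaluations of IHN, its truncated version, and quasi-Newton methods initialized with $M$. Our main result is the following.

**Theorem 1** *There are absolute constants $c_0>0$ and $\kappa_0>1$ with the following property. Let $P$ be any pattern, let $\kappa\ge\kappa_0$, and suppose that*

$$s(T+2)\le c_0\,k/\ln^5n. \tag{2}$$

*Then for every $(P,s,T)$-method there is a function (1) on which*

$$f(\hat x)-f^*\ \ge\ \tfrac13\exp\Big(-2(T+2)\sqrt{\kappa_0/\kappa}\Big)\,(f(0)-f^*). \tag{3}$$

*If $P$ contains the diagonal, the incomplete Hessian of this function is positive definite, with condition number at most $\kappa_0$.*

The proof occupies Sects. 3 and 4. It gives the following description of the complexity.

**Corollary 1** *For every $P$, $s\ge1$, $\kappa\ge\kappa_0$ and $0<\varepsilon\le1/9$,*

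$$\min\Big\{\frac{c_0k}{s\ln^5n},\ \frac14\sqrt{\frac{\kappa}{\kappa_0}}\ln\frac1\varepsilon\Big\}-2\ \le\ T(P,s,\kappa,\varepsilon)\ \le\ \min\Big\{\Big\lceil\frac{k+1}s\Big\rceil,\ \Big\lceil\frac{\sqrt\kappa}4\ln\frac4\varepsilon\Big\rceil\Big\}.$$

*Proof* Either (2) fails or (3) applies. Since $\ln3\le\frac12\ln(1/\varepsilon)$, the lower bound follows. After $T$ steps of CG, the relative gap is at most $4e^{-4T/\sqrt\kappa}$.

For the other upper bound, order the vertices of $G_P$ so that each has at most $k$ later neighbors. Obtain from $k+1$ gradients the product of $H$ with the Vandermonde matrix $(i^{j-1})_{i\le n,\,j\le k+1}$. Process the rows of $H$ in the chosen order. By symmetry, each row has at most $k+1$ entries still unknown when it is reached. Any $k+1$ or fewer rows of the Vandermonde matrix are independent, so these entries are determined. This recovers $H$, and hence $H^{-1}b$. $\square$

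## 3 The construction of a hard function

We use three published facts. In the first two, all matrices have size $d_1\times d_2$.

**Fact 1** ([17, Theorem 2.3], with the Rademacher moment bound and dilation of [18]) *Let $\sigma_1,\sigma_2,\dots$ be independent uniform signs, and let the matrix $X_j$ be determined by $\sigma_1,\dots,\sigma_{j-1}$. Fix $v,L>0$. Except with probability $(d_1+d_2)e^{-L^2/2}$, we have $\|\sum_{j\le t}\sigma_jX_j\|\le vL$ for every $t$ at which both variance sums $\sum_{j\le t}X_jX_j^T$ and $\sum_{j\le t}X_j^TX_j$ have norm at most $v^2$.*

**Fact 2** (Matrix Bernstein inequality [18]) *Let $X_j$ be independent, centered, and of norm at most $R$. If both expected variance sums have norm at most $v^2$, then $\|\sum X_j\|\ge y$ has probability at most $(d_1+d_2)\exp(-y^2/(2v^2+2Ry/3))$.*

**Fact 3** ([4]) *Let $Z$ be a matrix with $d$ columns, and let $\ell>0$. There are row weights $w_e\in[0,1]$, at most $d/\ell$ of which differ from one, such that the orthogonal projector onto the column space of $\mathrm{diag}(w)Z$ has all diagonal entries at most $\ell$.*

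We first pass to a nearly regular subgraph, a standard step in extremal graph theory (cf. [6]).

**Lemma 1** *Let $D=\lfloor k/(4\log_2n)\rfloor\ge1$. Then $G_P$ contains a bipartite graph $(V,E)$ with $\nu=|V|\ge D$, maximum degree at most $D$, and $|E|\ge\nu D/4$.*

*Proof* Take a maximum cut in a subgraph of minimum degree $k$. This gives disjoint sets with $|V_1|\ge|V_2|$ such that every vertex of $V_1$ has at least $d=k/2$ neighbors in $V_2$.

Discard vertices of $V_1$ until $|V_1|=|V_2|$. Choose a maximal set of edges between the two sides with all degrees at most $D$, and call a vertex full if its degree is $D$. If at least half of either side is full, we are done.

Otherwise keep only the non-full vertices of $V_1$ and the full vertices of $V_2$. By maximality, each remaining vertex of $V_1$ has at least $d-D$ neighbors in the new $V_2$. Moreover, $|V_1|\ge|V_2|$ still holds, and $|V_2|$ has been more than halved. This cannot happen $\lceil\log_2n\rceil$ times, since the degree bound would still be positive while $V_2$ would be empty. $\square$

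Let $A$ be the adjacency matrix of $(V,E)$ divided by $D$, extended by zeros to size $n\times n$. Let $u=\nu^{-1/2}\mathbf 1_V$ and $a=u^TAu$. Then $\|A\|\le1$ and $\frac12\le a\le1$.

**Lemma 2** *For each $\eta\in(0,1)$ there is $C_\eta\ge2$ such that, if $\nu\ge r:=C_\eta\ln n$, then $V$ can be partitioned into groups $g$ of size at most $r$ for which $\Pi=\sum_g\mathbf 1_g\mathbf 1_g^T/|g|$ satisfies*

$$\|\Pi A\Pi-a\,uu^T\|\le\eta. \tag{4}$$

*Proof* We work on $R^V$. Put $p=\lfloor4\nu/r\rfloor$ and $\bar r=\nu/p\in[r/4,r/2]$. Assign each vertex independently and uniformly to one of $p$ groups. Let $X$ be the $\nu\times p$ incidence matrix and $\bar X$ its mean. Subscripts 1 and 2 refer to the two sides of the graph.

Let $\eta'$ be a small constant multiple of $\eta$. For large $C_\eta$, Chernoff's bound puts all group sizes in $(1\pm\eta')\bar r$ with probability at least $0.9$.

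Suppose a fixed matrix $Y$ with $p$ columns has rows of norm at most one and $\|Y\|^2\le2\bar r$. Then $(X_i-\bar X_i)^TY$ is a sum over vertices to which Fact 2 applies with $R=1$ and $v^2=2\bar r$. Its norm is at most $\eta'\bar r$ with probability at least $0.9$. Apply this to both terms of

$$X_1^TA_{12}X_2-\bar X_1^TA_{12}\bar X_2=(X_1-\bar X_1)^TA_{12}X_2+(A_{12}^T\bar X_1)^T(X_2-\bar X_2).$$

For the first term we condition on $X_2$, which satisfies $\|X_2\|^2\le2\bar r$ whenever the size bounds hold. With positive probability, the size bounds hold and $\|X^TAX-\bar X^TA\bar X\|\le4\eta'\bar r$.

Now $\bar X^TA\bar X=a\bar r\,\bar u\bar u^T$ with $\bar u=p^{-1/2}\mathbf 1$. For $\tilde X=X(X^TX)^{-1/2}$ we therefore have $\tilde X^TA\tilde X=a\bar u\bar u^T+O(\eta')$ and $\tilde X^Tu=\bar u+O(\eta')$. Since $\Pi=\tilde X\tilde X^T$ and $\Pi u=u$, (4) follows. $\square$

Let $I_g$ be the coordinate projector onto the group $g$, and set

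$$\Lambda=\Pi+\eta(I-\Pi).$$

This matrix commutes with every $I_g$. For an edge $e=\{i,j\}$, let $E_e$ be the matrix with ones at $(i,j)$ and $(j,i)$ and zeros elsewhere.

**Lemma 3** *Let $w\in[0,1]^E$ have at most $\eta^3\nu D$ entries different from one. Set*

$$B=(aD)^{-1}\sum_ew_eE_e,\qquad C=\Lambda B\Lambda-uu^T. \tag{5}$$

*Then $\|C\|\le18\eta$ and $\|CI_g\|\le3\sqrt{r/D}$ for every $g$.*

*Proof* The matrix $A'=A-aB$ satisfies $0\le A'\le A$ entrywise, and $u^TA'u\le2\eta^3$. The norm of $\Pi A'\Pi$ equals $x^TA'x$ for some nonnegative unit vector $x=\Pi x$.

Split $x=x'+x''$, where $x''$ keeps the entries exceeding $1/(\eta\sqrt\nu)$. Then $x''=\Pi x''$. Its support has size at most $\eta^2\nu$, so $u^Tx''\le\eta$. By (4),

$$x^TA'x\le x'^TA'x'+2x''^TAx\le2\eta+2(\eta+\eta)=6\eta.$$

Hence $\|\Pi B\Pi-uu^T\|\le14\eta$. Since $\|B\|\le2$, replacing $\Pi$ by $\Lambda$ adds at most $4\eta$.

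The second claim follows from $\|BI_g\|_F^2\le4r/D$ and $\|I_gu\|^2\le r/D$. $\square$

We now fix the parameters. Let $\delta$ be the absolute constant of Lemma 4 below, and put

$$\eta=\frac{\delta}{500},\quad\kappa_0=\frac{120}{\eta^2},\quad\gamma=\sqrt{\frac{\kappa_0}{\kappa}}\le1,\quad\tau_t=e^{2\gamma t},$$

$$m=2(T+2),\quad L=4\sqrt{\ln n},\quad\ell=\Big(\frac{\eta}{rL^2}\Big)^2.$$

Here $\ell$ is a constant multiple of $\ln^{-4}n$. For sufficiently small $c_0$, condition (2) forces $n$ to be large and gives

$$2sm\le\eta^3\ell D. \tag{6}$$

In particular $m\le n$ and $\nu\ge D\ge r$, so Lemmas 1 and 2 apply.

Take independent uniform signs $\sigma_{t,g}$, and define

$$S_t=\sum_g\sigma_{t,g}I_g,\qquad q_t=S_tu,\qquad Q_t=[q_1,\dots,q_t].$$

Each $q_t$ is a unit vector with $\Lambda q_t=q_t$. The following procedure builds matrices $\hat H_t$, and answers the method using the Hessians

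$$H_t=17\gamma^{-2}\Lambda^{-1}\hat H_t\Lambda^{-1}.$$

The output $\hat x$ is treated as the only point of round $T+1$. Later rounds are empty.

**Algorithm 1** (Answering a given method)

Draw $S_1$. Set $b=y_1=q_1$, $\hat H_1=2I$, $\theta_1=\sqrt{\tau_1/2}$ and $\pi_0=0$. Give the method $b$ and the entries of $H_1$ in $P$. For $t=1,\dots,m$:

1. [DUAL VECTOR] Let $p_t$ minimize $p^T\hat H_tp$ subject to $y_t^Tp=1$ and $y_j^Tp=0$ for $j<t$. Set
$$\alpha_t^-=p_t^T\hat H_tp_t,\qquad\lambda_t=q_t^Tp_t,\qquad\pi_t^-=\alpha_t^-\theta_t^2-\pi_{t-1}.$$
If $t=m$, stop.

2. [FEEDBACK] Set
$$\hat\pi_t=2\theta_t^2-\pi_{t-1},\qquad\hat\theta_t=\sqrt{(\hat\pi_t+\tau_{t+1})/2},\qquad\beta_t=\frac{\hat\pi_t}{\lambda_t\theta_t\hat\theta_t}.$$

3. [CONSTRAINTS] Consider the equations $(\sum_ez_eE_e)x=0$ in the unknown $z\in R^E$, where $x$ ranges over the vectors $\Lambda p_j$ and the points of round $j$, for all $j<t$. Write them as $Z^Tz=0$, with at most $2sm\nu$ columns in $Z$. Let $w$ and $\Phi$ be the weights and projector of Fact 3.

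4. [UPDATE] Draw $S_{t+1}$. For $e=\{i,j\}$ put $\zeta_e=(S_t)_{ii}(S_{t+1})_{jj}+(S_{t+1})_{ii}(S_t)_{jj}$, and set
$$W_t=-(aD)^{-1}\sum_ew_e\big((I-\Phi)\zeta\big)_eE_e,\qquad\Delta_t=\Lambda W_t\Lambda,\qquad\hat H_{t+1}=\hat H_t+\beta_t\Delta_t.$$

5. [TEST] Put $\Gamma_t=\Delta_t+q_tq_{t+1}^T+q_{t+1}q_t^T$. Abort unless
$$\|Q_{t+1}^TQ_{t+1}-I\|\le\delta,\quad\Big\|\sum_{j\le t}\beta_j\Gamma_j\Big\|\le\delta,\quad\Big\|\sum_{j\le t}\Gamma_j^2\Big\|\le\delta^2,\quad|q_{t+1}^Tp_t|\le\delta\|p_t\|. \tag{7}$$

6. [ANSWER] Answer round $t$ using $H_{t+1}$. Set $\xi_t=p_t^T\Delta_tp_t$ and
$$y_{t+1}=\frac{\xi_ty_t-\Delta_tp_t}{\lambda_t},\quad\alpha_t=\alpha_t^-+\beta_t\xi_t,\quad\pi_t=\alpha_t\theta_t^2-\pi_{t-1},\quad\theta_{t+1}=\frac{\hat\theta_t\pi_t}{\hat\pi_t}.$$

Since $Z^T\mathrm{diag}(w)(I-\Phi)=0$, the matrix $W_t$ satisfies the equations of Step 3. The difference $H_{t+1}-H_t$ is a multiple of $W_t$. It therefore changes no entry in $P$ and no earlier answer. Also,

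$$\Delta_tp_j=0\quad\text{for }j<t. \tag{8}$$

The order of the random choices matters. The vector $p_t$, the number $\beta_t$ and the points of round $t$ are determined by $S_1,\dots,S_t$. Hence the weights and projector of iteration $t$ are determined by $S_1,\dots,S_{t-1}$. They are independent of both sign matrices used in $W_t$.

## 4 The analysis of the construction

We first study Algorithm 1 as long as it passes the test (7). Below, $O(\delta)$ denotes a quantity whose norm is at most an absolute constant times $\delta$.

**Lemma 4** *There is an absolute $\delta\in(0,10^{-3}]$ such that the following holds whenever iterations $1,\dots,t-1$ have passed (7). Iteration $t$ is well defined, $0<\beta_t\le2$ if $t<m$, and $I\preceq H_t\preceq\kappa I$. The ratios $\pi_j/\tau_j$ for $j<t$ and $\pi_t^-/\tau_t$ lie in $[0.99,1.01]$, and*

$$b^TH_t^{-1}b=\frac{\gamma^2\theta_1^2}{17}\Big(\sum_{j<t}\frac1{\pi_j}+\frac1{\pi_t^-}\Big). \tag{9}$$

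*Proof* Write $Y_t=[y_1,\dots,y_t]$. We show by induction that

$$\|Y_t-Q_t\|\le10\delta,\qquad0.4\le\theta_t^2/\tau_t\le1.2,\qquad|\hat\pi_t/\tau_t-1|\le0.005. \tag{10}$$

These hold for $t=1$. Suppose they hold up to $t$.

Let $N_t$ be the symmetric tridiagonal matrix with zero diagonal and off-diagonal entries $\beta_1,\dots,\beta_{t-1}$, so that $\|N_t\|\le4$. By (7) and (10),

$$\hat H_t=2I-Q_tN_tQ_t^T+\sum_{j<t}\beta_j\Gamma_j=K-Y_tN_tY_t^T,\qquad K=2I+O(\delta). \tag{11}$$

The constraint in Step 1 is $Y_t^Tp=e_t$, the last coordinate vector. On this set $p^T\hat H_tp=p^TKp$. Thus

$$p_t=K^{-1}Y_t(Y_t^TK^{-1}Y_t)^{-1}e_t=q_t+O(\delta),\qquad\alpha_t^-=2+O(\delta),$$

and $\hat H_tp_t$ lies in the range of $Y_t$. Take $\delta$ so small that $\|p_t-q_t\|\le0.01$. Then $|\lambda_t-1|\le0.01$, and (10) gives $0<\beta_t\le2$.

Suppose iteration $t$ also passes (7). For $j\le t$ we have $|\xi_j|\le3.1\delta$ and

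$$\lambda_j(y_{j+1}-q_{j+1})=(q_{j+1}^Tp_j)q_j+\xi_jy_j-\Gamma_jp_j.$$

The matrix with columns $\Gamma_jp_j$ has norm at most $\|\sum\Gamma_j^2\|^{1/2}\max_j\|p_j\|$. Consequently,

$$\|Y_{t+1}-Q_{t+1}\|\le\frac{1.01\delta\|Q_t\|+3.1\delta\|Y_t\|+1.01\delta}{0.99}\le10\delta.$$

Next, $\alpha_t=2+O(\delta)$, so both $\pi_t$ and $\pi_t^-$ equal $\hat\pi_t(1+O(\delta))$. The feedback rule gives

$$\theta_{t+1}^2=\tfrac12(\hat\pi_t+\tau_{t+1})(1+O(\delta)),\qquad\hat\pi_{t+1}=2\theta_{t+1}^2-\pi_t=\tau_{t+1}(1+O(\delta)).$$

For small $\delta$, this proves (10) for $t+1$ and the bounds on $\pi_j$ and $\pi_t^-$.

We next extract an exact tridiagonal matrix. Put $U_t=[p_1,\dots,p_t]$. Step 1 gives $y_i^Tp_j=0$ for $i<j$ and $y_j^Tp_j=1$. The definition of $y_{j+1}$ gives $y_{j+1}^Tp_j=0$, and (8) extends this to all $i>j$. Thus $Y_t^TU_t=I$. For $j<t$, (8) also gives

$$\hat H_tp_j=\hat H_jp_j+\beta_j\xi_jy_j-\beta_j\lambda_jy_{j+1}\in\mathrm{span}(y_1,\dots,y_{j+1}).$$

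It follows that

$$\hat H_tU_t=Y_tJ,\qquad J=U_t^T\hat H_tU_t, \tag{12}$$

and that $J$ is symmetric tridiagonal. Its diagonal is $\alpha_1,\dots,\alpha_{t-1},\alpha_t^-$, and its off-diagonal entries are $-\beta_j\lambda_j$.

By construction, $\beta_j\lambda_j\theta_j\theta_{j+1}=\pi_j$ and $\alpha_j\theta_j^2=\pi_{j-1}+\pi_j$. For a vector $c$ with entries $c_j=\theta_jz_j$, we therefore obtain

$$c^TJc=\sum_{j<t}\pi_j(z_j-z_{j+1})^2+\pi_t^-z_t^2. \tag{13}$$

Put $z_{t+1}=0$. By (10),

$$|c_i|\le\sqrt{1.2}\sum_{j\ge i}e^{-\gamma(j-i)}\sqrt{\tau_j}\,|z_j-z_{j+1}|.$$

Young's convolution inequality and $1-e^{-\gamma}\ge0.63\gamma$ yield $\|c\|^2\le4\gamma^{-2}c^TJc$.

For any $x\in R^n$, write $x=U_tc+x'$ with $c=Y_t^Tx$. Then $Y_t^Tx'=0$, and (11) and (12) give

$$x^T\hat H_tx=c^TJc+x'^TKx'\ge c^TJc.$$

Using (11) again,

$$\|x\|^2\le x^T\hat H_tx+4\|c\|^2\le17\gamma^{-2}x^T\hat H_tx.$$

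Also $\|\hat H_t\|\le7$. Since $I\preceq\Lambda^{-1}\preceq\eta^{-1}I$, we conclude that $I\preceq H_t\preceq119\gamma^{-2}\eta^{-2}I\preceq\kappa I$.

Finally, $b=\Lambda b=y_1$, so (12) gives $b^TH_t^{-1}b=\gamma^2(J^{-1})_{11}/17$. The number $(J^{-1})_{11}$ is the maximum of $2c_1-c^TJc$. Maximizing over the differences in (13) gives (9). $\square$

It remains to show that (7) can be maintained. A direct use of Fact 1 would lose a logarithm, which would then enter $\kappa_0$. The following martingale variant of Rudelson's inequality [14] avoids this loss. All matrices below have at most $n^3$ rows and columns, so each use of Fact 1 fails with probability at most $2n^{-5}$.

**Lemma 5** *Let $Z_1,\dots,Z_m$ be matrices with $n$ columns, where $Z_j$ is determined by $S_1,\dots,S_{j-1}$. Fix $\omega,\chi>0$, and assume that always $\sum_j\max_g\|Z_jI_g\|^2\le\omega^2$. Except with probability $2(n+1)n^{-5}$,*

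$$\Big\|\sum_jZ_jZ_j^T\Big\|\le\chi^2\quad\text{implies}\quad\max_t\Big\|\sum_{j\le t}Z_jS_j\Big\|\le\psi:=2\chi+4\omega L^2.$$

*Proof* Put $X_t=\sum_{j\le t}Z_jS_j$. Fact 1, applied for each group, gives $\|X_tI_g\|\le\omega L$ for all $t$ and $g$. We have

$$X_tX_t^T=\sum_{j\le t}Z_jS_j^2Z_j^T+F_t+F_t^T,\qquad F_t=\sum_{j\le t}\sum_g\sigma_{j,g}X_{j-1}I_gZ_j^T.$$

Suppose $t$ is the first index with $\|X_t\|>\psi$. The two variance sums of $F_t$ satisfy

$$\sum_{j\le t}X_{j-1}\Big(\sum_gI_gZ_j^TZ_jI_g\Big)X_{j-1}^T\preceq\omega^2\psi^2I,$$

$$\sum_{j\le t}Z_j\Big(\sum_gI_gX_{j-1}^TX_{j-1}I_g\Big)Z_j^T\preceq\omega^2L^2\chi^2I.$$

Fact 1 with $v=\omega L\psi$ gives $\|F_t\|\le\omega L^2\psi\le\psi^2/4$. Hence $\|X_t\|^2\le\chi^2+\psi^2/2<\psi^2$, a contradiction. $\square$

**Lemma 6** *With positive probability, Algorithm 1 does not abort.*

*Proof* If it aborts, set all coefficients not yet determined to zero. This preserves the order of dependence described after (8), so it suffices to prove (7) for the stopped process.

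Let $B_t$ and $C_t$ be the matrices (5) for the weights of iteration $t$. By (6) and Fact 3, Lemma 3 applies to them. Since $\Lambda$ commutes with each $S_j$,

$$\Gamma_t=-S_tC_tS_{t+1}-S_{t+1}C_tS_t+\Lambda R_t\Lambda,\qquad R_t=(aD)^{-1}\sum_ew_e(\Phi\zeta)_eE_e. \tag{14}$$

*The terms containing $C_t$.* Put $\omega=3\sqrt{mr/D}$. By (6), $\omega L^2\le3\eta$. Apply Lemma 5 with $\chi=18\eta$, taking $Z_t$ to have $C_t$ as its $t$th block row and zeros elsewhere. Apply it again with the signs $S_{t+1}$ in place of $S_t$. We obtain

$$\Big\|\sum_tS_tC_t^2S_t\Big\|\le(48\eta)^2,\qquad\Big\|\sum_tS_{t+1}C_t^2S_{t+1}\Big\|\le(48\eta)^2. \tag{15}$$

A third application, with $Z_{t+1}=\beta_tS_tC_t$, $\chi=96\eta$ and $2\omega$ in place of $\omega$, gives

$$\Big\|\sum_{j\le t}\beta_jS_jC_jS_{j+1}\Big\|\le216\eta\quad\text{for all }t. \tag{16}$$

*The correction $R_t$.* This is bilinear in the signs, and we apply Fact 1 twice, as is usual for matrix chaoses [1, 7]. Let $\zeta^{gh}_e$ count the ordered pairs $(i,j)\in g\times h$ with $\{i,j\}=e$. Then

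$$R_t=\sum_{g,h}\sigma_{t,g}\sigma_{t+1,h}K_{gh},\qquad K_{gh}=(aD)^{-1}\sum_ew_e(\Phi\zeta^{gh})_eE_e,$$

where the dependence of $K_{gh}$ on $t$ is suppressed.

The nonnegative matrix with columns $\zeta^{gh}$ has row sums $2$ and column sums at most $r^2$. Its squared norm is therefore at most $2r^2$. For a unit vector $x$, this implies

$$\sum_{g,h}\|K_{gh}x\|^2\le\frac{2r^2}{(aD)^2}\sum_e\|E_ex\|^2\le\frac{8r^2}D. \tag{17}$$

We also need the norm of the block matrix $[K_{gh}]$. Each row of the projector $\Phi$ has norm at most $\sqrt\ell$, and $\sum_e(x^TE_ex')^2\le2\|x\|^2\|x'\|^2$. Let $g(i)$ be the group of $i$. For vectors with $\sum_g\|x_g\|^2=\sum_h\|x'_h\|^2=1$, the Cauchy–Schwarz inequality gives

$$\Big|\sum_{g,h}x_g^TK_{gh}x'_h\Big|\le\frac{\sqrt{2\ell}}{aD}\sum_{(i,j):\,\{i,j\}\in E}\|x_{g(i)}\|\,\|x'_{g(j)}\|\le r\sqrt{8\ell}=:v. \tag{18}$$

Stack the symmetric matrices $X_{t,h}=\sum_g\sigma_{t,g}K_{gh}$ vertically, over all $t$ and $h$. The stack is a sum of the form in Fact 1. One variance sum has norm at most $8mr^2/D\le v^2$, by (17) and (6). The other is block diagonal in $t$, and has norm at most $v^2$ by (18). Therefore

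$$\Big\|\sum_{t,h}X_{t,h}^2\Big\|\le v^2L^2.$$

Now $R_t=\sum_h\sigma_{t+1,h}X_{t,h}$ and $vL^2=\sqrt8\,\eta$. Applying Fact 1 to $\sum\beta_tR_t$ and to the vertical stack of the $R_t$ gives

$$\max_t\Big\|\sum_{j\le t}\beta_jR_j\Big\|\le6\eta,\qquad\Big\|\sum_tR_t^2\Big\|^{1/2}\le3\eta. \tag{19}$$

*The test.* Equations (14), (15), (16) and (19) give

$$\Big\|\sum_{j\le t}\beta_j\Gamma_j\Big\|\le438\eta<\delta,\qquad\Big\|\sum_{j\le t}\Gamma_j^2\Big\|^{1/2}\le99\eta<\delta.$$

By (6), $rm/\nu\le\eta^2/L^4$. Given the past, $q_{t+1}^Tp_t/\|p_t\|$ is a sum of independent signs with variance at most $r/\nu$. Fact 1 bounds it by $\eta/L<\delta$.

Finally, with $\sigma_g=(\sigma_{1,g},\dots,\sigma_{m,g})^T$,

$$Q_m^TQ_m-I=\sum_g\frac{|g|}\nu(\sigma_g\sigma_g^T-I).$$

Fact 2, with norm and variance bounds both equal to $rm/\nu$, shows that this has norm at most $\delta$ except with probability $n^{-5}$. The total failure probability is $O(n^{-4})$, which is less than one. $\square$

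*Proof of Theorem 1* Fix signs for which Algorithm 1 does not abort, and let $f$ have Hessian $H_m$. By Lemma 4, $f$ is of the form (1). All answers given to the method are correct for $f$.

Put $t_0=T+2$, so that $m=2t_0$, and write $\varphi_t=b^TH_t^{-1}b$. Because $\hat x$ belongs to round $T+1$, we have $H_m\hat x=H_{t_0}\hat x$. Hence

$$f(\hat x)=\tfrac12\hat x^TH_{t_0}\hat x-b^T\hat x\ge-\tfrac12\varphi_{t_0},\qquad f^*=-\tfrac12\varphi_m.$$

Lemma 4 and $\gamma\le1$ give $1/\pi_{t_0}-1/\pi_{t_0}^-\ge-0.16/\tau_{t_0+1}$. By (9),

$$\frac{f(\hat x)-f^*}{f(0)-f^*}\ge\frac{\varphi_m-\varphi_{t_0}}{\varphi_m}\ge\frac{0.83\sum_{t=t_0+1}^{2t_0}\tau_t^{-1}}{(2/0.99)\sum_{t=1}^{t_0}\tau_t^{-1}}\ge\frac13e^{-2\gamma t_0}.$$

This is (3).

If $P$ contains the diagonal, then $M$ is a positive multiple of $\eta^{-2}I-(\eta^{-2}-1)\Pi_P$, where $\Pi_P$ keeps the entries of $\Pi$ in $P$. Since $0\le\Pi_P\le\Pi$ entrywise, $\|\Pi_P\|\le1$. Thus $M$ is positive definite, with condition number at most $2\eta^{-2}\le\kappa_0$. $\square$

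## 5 Application to the selection of a sparse pattern

Corollary 1 determines the worst-case trade-off between Hessian entries and gradients, up to the factor $\ln^5n$ and an additive constant.

**Corollary 2** *Let $\kappa\ge\kappa_0$, $0<\varepsilon\le1/9$ and $1\le h\le n(n-1)/2$. Every pattern whose omitted graph has at least $h$ edges satisfies*

$$T(P,1,\kappa,\varepsilon)\ge\min\Big\{\frac{c_0h}{n\ln^5n},\ \frac14\sqrt{\frac\kappa{\kappa_0}}\ln\frac1\varepsilon\Big\}-2.$$

*Some such pattern satisfies $T(P,1,\kappa,\varepsilon)\le\lceil2h/n\rceil+1$.*

*Proof* A graph of degeneracy $k$ has at most $kn$ edges, so $k\ge h/n$. For the second claim, omit the off-diagonal entries in the first $j=\lceil2h/n\rceil$ rows and columns. This graph has $j(2n-j-1)/2\ge h$ edges and degeneracy at most $j$. Both claims now follow from Corollary 1. $\square$

Suppose a pattern contains the diagonal and a fraction $\rho$ of all entries. Then $k\ge(1-\rho)n/2$. The distance cutoff patterns tested in [19] have $\rho<0.45$, and hence $k>n/4$. Even a pattern holding 99 percent of the Hessian saves at most an absolute constant factor over CG in the deterministic worst case, as long as $\sqrt\kappa\ln(1/\varepsilon)\le n/\ln^5n$. Assuming a positive definite, well conditioned $M$, as in the global convergence theorem of [19], does not change this. A stronger guarantee for IHN must use further structure of the objective function. We do not claim that our hard matrices are Hessians of the chemical database objective.

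The lower bound applies to every function class that contains the quadratics (1). It also covers patterns that change according to a schedule fixed in advance, by taking their union. It does not cover patterns chosen adaptively from the data, or randomized methods that may fail with positive probability. Those cases, and the necessity of the factor $\ln^5n$, are left open here.
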